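# On the total activity of sequential social learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the herding model, call the *activity* of an individual the total variation distance between the laws of her action in the two states, given the actions she has seen. We ask how much activity the first $n$ individuals can accumulate while society has not yet learned. For two equally likely states, finitely many actions and conditionally iid signals, the supremum of the expected total over all information structures is $\Gamma\sqrt{\log n}+O(\log\log n)$, with an explicit constant $\Gamma$. In the symmetric binary model, the maximal variation of the public belief is $\frac12\sqrt{\log n}+O(\log\log n)$, against order $\sqrt n$ for unrestricted martingales. With two actions, the worst-case limiting tail of the total activity is exponential.

The main tool is a potential function adapted to the signal distribution. A cruder potential handles arbitrarily dependent signals. In that class, a nonincreasing lower bound $\alpha_k$ on the activity, imposed after every history, forces learning if and only if $\sum_k\alpha_k/\log(k+2)=\infty$, and learning is then uniform.

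## 1 Introduction

An individual who acts after observing others passes on only part of what she knows. In the model of Banerjee (1992) and Bikhchandani, Hirshleifer and Welch (1992), this part can be measured by the distance $\Delta_k$ between the two state-conditional laws of the action that follows the first $k$ actions. We call $\Delta_k$ the activity. It vanishes in a cascade.

Kavaler (2019) puts this distance at the center of a study of uniform learning. He considers lower bounds of the form $\psi/(k+1)^\nu$ with $\nu<1$. He also proposes a dichotomy for all information structures at once: with high probability, either the activity is below such a bound in all but a fixed number of periods, or the public belief has settled near the truth. This suggests a question.

*How much activity can a society accumulate in $n$ periods without having learned?*

A general sequence of observations can accumulate activity of order $\sqrt n$, because a belief can diffuse in many small steps. Rational actions are more rigid. A change of action must carry the public belief back across a point of indifference, and identically distributed signals tie together the behavior of the belief at all distances from that point. We show that these two restrictions reduce $\sqrt n$ to $\sqrt{\log n}$, and we find the constant.

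### 1.1 Results

Throughout, there are two equally likely states and finitely many actions.

For conditionally iid signals, Theorem 1 determines the largest expected total activity up to an additive $O(\log\log n)$. The bound is attained to this accuracy by weak signals, depending on $n$, whose precision has a lognormal-type tail. Corollary 1 gives the maximal variation of the public belief. Theorem 2 finds the worst-case limiting tail when there are two actions. Theorem 3 is a dichotomy, uniform over information structures and horizons: with high probability, once the total activity exceeds $K\sqrt{\log(n+1)}$, society has learned.

Theorem 4 allows arbitrary dependence among the signals. It gives an exact series test for a nonincreasing lower bound on the activity, valid after every history, to force learning. The bound $\psi/(k+1)^\nu$ passes the test exactly when $\nu\le1$.

### 1.2 Related literature

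Smith and Sørensen (2000) prove asymptotic learning for unbounded signals. Their overturning principle is the structural fact behind all our estimates. Hann-Caruthers, Martynov and Tamuz (2018) compute the growth of the public log-likelihood ratio and show that the number of action changes has an exponential tail, with constants that depend on the signals. Rosenberg and Vieille (2019) characterize efficient learning, and Brandl, Huang and Jain (2026) ask whether a planner can restore it. These results concern a fixed signal distribution.

Our question comes from Kavaler (2019), who builds on the active supermartingales of Fudenberg and Levine (1992). His dichotomy (his Theorem 3) would allow a total activity of order $n^{1-\nu}$. We use none of his results. His argument passes through a convergence theorem for weakly active supermartingales which, as shown in Section 5, fails for $\nu>1/3$.

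Mertens and Zamir (1977) show that the maximal $n$-step variation of a $[0,1]$-valued martingale started at $1/2$ is asymptotic to $\sqrt{n/2\pi}$. Neyman (2013) treats martingales of probabilities on larger state spaces. Entropy arguments such as that of Gossner (2011) control sums of squared distances, and so also lead to order $\sqrt n$. We know of no earlier determination of the maximal variation in the herding model. From martingale theory we borrow the discrete form of Tanaka's formula and an exponential supermartingale of the type used by Azéma and Yor (1979).

## 2 Model

The state is $H$ or $L$, each with probability $1/2$. We write $P^H,P^L$ for the conditional laws. Individuals $1,2,\dots$ each choose one of $M\ge2$ actions, after observing a private signal and all earlier actions. They maximize a common expected payoff, and each action is strictly optimal at some belief.

*Thresholds.* Beliefs are expressed as likelihood ratios of $L$ to $H$. The payoffs determine thresholds $0<\lambda_1<\dots<\lambda_{M-1}<\infty$ and *cells*
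$$(0,\lambda_1],\ (\lambda_1,\lambda_2],\ \dots,\ (\lambda_{M-1},\infty),$$
one for each action. An individual takes the action whose cell contains her posterior ratio; this also fixes the tie-breaking rule. The *symmetric binary model* has $M=2$ and $\lambda_1=1$.

*Signals.* A *signal process* is any pair of joint laws for the signals, one for each state, whose restrictions to finitely many signals are mutually absolutely continuous. An *information structure* $F=(F^L,F^H)$ is a signal process that is iid given the state. It is described by the $P^H$-law of the private ratio $Z=dF^L/dF^H$, a positive variable with mean one. Signals may be bounded or unbounded, and may have atoms.

*Public belief.* Let $l_k$ be the likelihood ratio of the first $k$ actions, with $l_0=1$. The public belief in $H$ is $q_k=1/(1+l_k)$. Under $P^H$, the process $l_k$ is a positive martingale, and learning means $l_k\to0$.

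The ratio $l_{k+1}$ is the $P^H$-expectation of the posterior ratio of individual $k+1$, given the first $k+1$ actions. It therefore lies in the cell of her action. This is the overturning principle, and it implies that

$$\text{after each history, }l_{k+1}\text{ has at most one possible value in each cell.}\tag{1}$$

### 2.1 Activity

Write $\rho_k^s(a)$ for the probability, in state $s$ and given the first $k$ actions, that the next action is $a$. The *activity* is
$$\Delta_k=\frac12\sum_a|\rho_k^H(a)-\rho_k^L(a)|=\frac1{2l_k}E^H\big[|l_{k+1}-l_k|\ \big|\ a_1,\dots,a_k\big].$$
With two actions, this is the distance $\Delta(\bar p_1(l_k))$ of Kavaler (2019). For $0<\eta<\lambda_1$, the activity accumulated while society has not learned to precision $\eta$ is
$$A_n(\eta)=\sum_{k<n}\Delta_k\mathbf 1\{l_k>\eta\}.$$

## 3 Uniform estimation

**Definition 1.** A *weight* is a Borel function $w:(0,\infty)\to[0,\infty)$ such that $w(l)/\sqrt l$ and each $|w(l)-w(\lambda_j)|/|l-\lambda_j|$ are bounded. Put
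$$\Gamma(w)=\sum_{j=1}^{M-1}w(\lambda_j)\min\{1,1/\lambda_j\}.$$

The indicator $\mathbf 1\{l>\eta\}$ with $0<\eta<\lambda_1$ is a weight. Constants $C$, constants in $O(\cdot)$, and the meaning of "large $n$" depend only on the thresholds and the weight. They never depend on the signals.

**Definition 2.** For large $n$, let $U=\sqrt{\log n}-\log\log n$ and $\delta=e^{-U}$. In the information structure $F_n$, each individual privately draws a precision $Y\in(0,1)$, independent of the state, with
$$P(Y>y)=(1-y)^U\exp\big(-\log_+^2(y/\delta)\big).\tag{2}$$
She observes $Y$ and a binary report that equals the state with probability $(1+Y)/2$.

**Theorem 1.** *For every weight $w$, as $n\to\infty$,*
$$\sup_F\ \sum_{k<n}E^H[w(l_k)\Delta_k]=\Gamma(w)\sqrt{\log n}+O(\log\log n),$$
*where the supremum is over all information structures. The same estimate holds for $F=F_n$.*

In the symmetric binary model, for example, $\sup_FE^HA_n(\eta)=\sqrt{\log n}+O(\log\log n)$ for every $\eta\in(0,1)$. The structures $F_n$ depend on neither the payoffs nor the weight.

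Under the unconditional law $E$, Bayes' rule gives
$$E|q_{k+1}-q_k|=E[2q_k(1-q_k)\Delta_k]=E^H[(1-q_k)\Delta_k].$$
The weight $w(l)=l/(1+l)$ thus yields the analogue of the Mertens–Zamir theorem.

**Corollary 1.** *Let $r_j=1/(1+\lambda_j)$ be the beliefs at which the optimal action changes. Then*
$$\sup_F\ E\sum_{k<n}|q_{k+1}-q_k|=\sqrt{\log n}\,\sum_{j=1}^{M-1}\min\{r_j,1-r_j\}+O(\log\log n).$$

Large total activity requires weak signals, so the extremal structure has to change with $n$.

**Proposition 1.** *If $F^H$ and $F^L$ are at total variation distance $\psi>0$, then $\sum_{k\ge0}E^H[w(l_k)\Delta_k]\le C\log(2/\psi)$ for every weight $w$.*

With two actions we can identify the whole worst-case tail.

**Theorem 2.** *Let $M=2$, with threshold $\lambda$, and let $0<\eta<\lambda$. For every $t>0$,*
$$\lim_{n\to\infty}\ \sup_F\ P^H\big(A_n(\eta)>t\sqrt{\log n}\big)=\min\{1,1/\lambda\}\,e^{-t}.$$
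*The same limit holds along $F=F_n$.*

The next theorem treats all horizons at once.

**Theorem 3.** *For every $\epsilon\in(0,1)$ there is a $K$, depending only on $\epsilon$ and the thresholds, with the following property. For every information structure, with $P^H$-probability at least $1-\epsilon$, for all $n\ge1$,*

1. *either $\sum_{k<n}\Delta_k\le K\sqrt{\log(n+1)}$,*
2. *or $l_k<\epsilon$ for all $k\ge n$.*

*If $M=2$ and $\epsilon<\min\{\lambda_1,1/\lambda_1\}$, then $\sqrt{\log(n+1)}$ cannot be replaced by any positive nondecreasing sequence $s_n$ with $\liminf s_n/\sqrt{\log n}=0$.*

Thus the running total of the activities certifies learning, by a rule that makes no other reference to the signal distribution. Theorem 1 is derived in the next section from estimates proved in the Appendix, where the remaining proofs also appear.

## 4 Supermartingale estimates

Fix $c\in(0,1/10)$ such that $0,\lambda_1,\dots,\lambda_{M-1}$ are more than $10c$ apart. Consider one step, from $l=l_k$ to $l'=l_{k+1}$. In one-step formulas, $P$ and $E$ are conditional on the state $H$ and on the history. For a function $g$, write $\mathcal Dg=Eg(l')-g(l)$.

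Fix a threshold $\lambda$. Its two *sides* are $(0,\lambda]$ and $(\lambda,\infty)$, labelled $-$ and $+$. Let $\mathcal C$ be the event that $l$ and $l'$ lie on different sides, and put
$$x=|l-\lambda|,\quad x'=|l'-\lambda|,\quad G=P(\mathcal C),\quad \phi=E[x';\mathcal C],\quad b=xG\,\mathbf 1\{x\le c\}.$$
A superscript $j$ refers to the threshold $\lambda_j$, and a subscript $k$ to the date. Define also
$$\sigma=\sqrt l-E\sqrt{l'},\qquad \omega=\sigma+\sum_j\phi^j.$$

The martingale property gives $\phi=\min\{l,\lambda\}-E\min\{l',\lambda\}$, so $\phi$ is an increment of local time at $\lambda$. Telescoping,
$$\sum_{k<n}E^H\phi_k=\min\{1,\lambda\}-E^H\min\{l_n,\lambda\},\qquad \sum_{k\ge0}E^H\omega_k\le C.\tag{3}$$
Errors of order $\omega$ per step therefore have a bounded expected total. Up to such errors, all activity occurs near the thresholds.

**Lemma 1.** *For every signal process and every weight $w$,*
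$$w(l)\Delta=\sum_j\frac{w(\lambda_j)}{\lambda_j}\,b^j+O(\omega).$$

It remains to compare $b$ with $\phi$. From now on,
$$N=\sqrt{\log n},\qquad h=1/\log n,\qquad \hat\phi=\phi\,\mathbf 1\{x\le h,\ \phi\le h\}.$$

**Proposition 2.** *For large $n$, every information structure and every threshold, there is a function $g:(0,\infty)\to[0,2]$ such that, for all $l$,*
$$b\le N\hat\phi-\mathcal Dg+C(\log N)\,\omega+C/n,\tag{4}$$
$$E(g(l')-g(l))^2\le C(b+\omega).\tag{5}$$

**Proposition 3.** *For large $n$, the structure $F_n$ and every threshold, there is a function $g:(0,\infty)\to[0,1]$ such that, for all $l$,*
$$b\ge U\phi-\mathcal Dg-C\omega.\tag{6}$$
*Moreover, $E^H\min\{l_n,\lambda\}\le C/U$.*

Informally, $b/\phi$ is the elasticity of $\phi$ as a function of $x$. A high elasticity yields much activity per unit of local time. It also makes $\phi$ decay, and the belief hardly moves once $\phi$ is far below $1/n$. So the integral of the elasticity over $\log x$ cannot usefully exceed $\log n$. Each unit of $\log x$ yields only a bounded amount of activity. The best compromise has about $\sqrt{\log n}$ such units, with elasticity of order $\sqrt{\log n}$.

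**Proof of Theorem 1.** Sum (4) over $k<n$ and take expectations. The drift terms telescope, so (3) gives, for every information structure,
$$\sum_{k<n}E^Hb_k\le N\min\{1,\lambda\}+C\log N.\tag{7}$$
For $F_n$, Proposition 3 and (3) give
$$\sum_{k<n}E^Hb_k\ge U\big(\min\{1,\lambda\}-C/U\big)-C\ge N\min\{1,\lambda\}-C\log N.$$
Apply these bounds at each threshold, and use Lemma 1 and (3). ∎

## 5 Dependent signals

Kavaler (2019) calls a nonnegative supermartingale *weakly active* if, after every history of length $k$, its relative jump exceeds $\psi/(k+1)^\nu$ with probability greater than $\psi/(k+1)^\nu$. His Theorem 5 asserts uniform convergence to zero for all $\psi,\nu\in(0,1)$.

This fails for $\nu>1/3$. Let $\psi<\psi'<1$ and $s_k=\psi'/(k+1)^\nu$. Multiply independent factors that equal $1\pm s_k$ with probability $s_k/2$ each, and $1$ otherwise. The resulting martingale is weakly active. Its second moments are bounded by $\prod_k(1+s_k^3)<\infty$, so its limit has mean one.

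For public likelihood ratios, property (1) allows much smaller activities to force learning, even without independence.

**Theorem 4.** *Let $(\alpha_k)_{k\ge0}$ be a nonincreasing sequence in $(0,1)$. Consider the class of all signal processes for which $\Delta_k\ge\alpha_k$ almost surely for every $k$.*

*(a) If $\sum_k\alpha_k/\log(k+2)=\infty$, then for every $\epsilon\in(0,1)$ there is a $K$ such that, throughout the class,*
$$P^H(l_k<\epsilon\text{ for all }k\ge K)\ge1-\epsilon.$$

*(b) If the series converges, the class contains a process with $P^H(\inf_kl_k>0)>0$.*

For instance, activity $\psi/(k+1)$ forces uniform learning, whereas activity of order $1/(k\log k)$ need not force learning at all, although its sum diverges. The hypothesis concerns every history. It differs from Kavaler's $(\psi,\nu)$-informativeness, which concerns only the history in which all actions are correct.

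## 6 Concluding remarks

With iid signals and finitely many actions, the maximal variation of the public belief grows like $\sqrt{\log n}$, and each indifference belief $r$ contributes $\min\{r,1-r\}$ to the constant. We have not determined the true order of the error term in Theorem 1, the worst-case tail with three or more actions, or the maximal variation for signals that are independent but not identically distributed.

# APPENDIX

## A One-step estimates

Everything in this appendix holds for every signal process.

### A.1 Localization

Let $d(l,l')=(\sqrt{l'}-\sqrt l)^2/(2\sqrt l)$, so that $\sigma=E\,d(l,l')$. If $|\log(l'/l)|\ge t>0$, then $(\sqrt{l'}-\sqrt l)^2\ge(1-e^{-t/2})^2\max\{l,l'\}$. In that case,
$$|l'-l|\le C_t\sqrt l\;d(l,l'),\qquad \sqrt{\max\{l,l'\}}\le C_t\,d(l,l').\tag{8}$$
The martingale property gives
$$E[x';\mathcal C^c]=x+\phi,\qquad Ex'=x+2\phi,\qquad E[x'-x;\mathcal C^c]=E[|l'-l|;\mathcal C]=\phi+xG.\tag{9}$$

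Suppose that $x\le c$. On $\mathcal C$ we have $d(l,l')\ge d(l,\lambda)\ge x^2/C$. Together with (8), this gives
$$x^2G\le C\sigma,\qquad E[x'-x;\ x'>2c]\le C\sigma.\tag{10}$$
Split $\mathcal C^c$ into the event *stay*, on which $l'$ is in the cell of $l$, and the remaining event *far*, on which $x'>10c$. By (1), $x'$ takes a single value $x_*$ on stay. Let $p_*$ be the probability of stay, and put $x_*=x$ if $p_*=0$. With $\beta=E[x'-x;\text{far}]$, (9) becomes
$$p_*(x_*-x)=\phi+b-\beta.\tag{11}$$

**Proof of Lemma 1.** Suppose that $l$ is within $c$ of a threshold $\lambda$. The quantity $l\Delta$ is the expected positive part of the displacement in either direction. Taking the direction away from $\lambda$, and using (10) and (11),
$$l\Delta=\beta+p_*(x_*-x)^+=\max\{\beta,\phi+b\}=b+O(\omega).\tag{12}$$
Since $w(l)/l=w(\lambda)/\lambda+O(x)$ and $xb\le C\sigma$, the claim follows.

Otherwise every $b^j$ vanishes, and $|\log(l'/l)|$ is bounded below whenever $l'$ leaves the cell of $l$. By (1), the displacement on the one remaining outcome balances the others. Hence (8) gives
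$$l\Delta\le E[|l'-l|;\ l'\text{ leaves the cell}]\le C\sqrt l\,\sigma,$$
and $w(l)\Delta\le C\sigma$. ∎

**Lemma 2.** *Let $|g|\le B$, and let $g$ be constant on each component of $\{|l-\lambda|\ge3c\}$. Suppose that, on each component of $\{|l-\lambda|>c/2\}$, its derivative $\dot g$ is bounded by $B$ and $B$-Lipschitz. If $x>c$, then $|\mathcal Dg|\le CB\sigma$.*

*Proof.* It suffices to bound $|g(l')-g(l)-\dot g(l)(l'-l)|$ by $CB\,d(l,l')$. This expression vanishes unless the segment from $l$ to $l'$ meets $I=[\lambda-3c,\lambda+3c]$, so assume that it does. Fix a small $t>0$.

If $|\log(l'/l)|<t$, the segment lies in a fixed compact subset of $(0,\infty)$, at distance more than $c/2$ from $\lambda$. Taylor's formula then gives the bound. If $|\log(l'/l)|\ge t$, the second inequality in (8) bounds $d(l,l')$ below, which handles $g(l')-g(l)$. The first handles $\dot g(l)(l'-l)$, because $\dot g(l)=0$ unless $l\in I$. ∎

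### A.2 A family of potentials

Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,2c]$ and to $0$ on $[3c,\infty)$. Let $f_\pm:(0,1]\to[0,1]$ be Borel functions that equal $1$ on $[c/2,1]$. Define
$$v_\pm(y)=\int_y^1f_\pm(s)\frac{ds}s,\qquad g(\lambda\pm y)=\chi(y)\,y\,v_\pm(y),\tag{13}$$
with $g=0$ for $y\ge3c$. We assume that $v_\pm(0)<\infty$. Then $0\le g\le1$. Both $g$ and $g^2$ satisfy the hypotheses of Lemma 2, with $B$ independent of $f_\pm$.

Let $x\le c$, and let $f$ be the function $f_\pm$ for the side of $l$. If $0<x<x_*\le2c$, let $f_*$ be the infimum of $f$ over $(x,\min\{x_*,3x\})$. Otherwise let $f_*=1$.

**Lemma 3.** *For $x\le c$ and any $\tau\in(0,1)$,*
$$(f_*-\tau)\,b\le-\mathcal Dg+\big(v_+(x)+v_-(x)+\log(1/\tau)\big)\phi+C\sigma.$$

*Proof.* If $x=0$, then $b=g(l)=0$, and (9) gives $Eg(l')\le(v_+(0)+v_-(0))\phi$. Let $x>0$, and suppose that $l$ is on side $+$. The argument for the other side is the same.

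On $\mathcal C$,
$$g(l')\le x'v_-(x)+x'\log_+(x/x')\le x'\big(v_-(x)+\log(1/\tau)\big)+\tau x.$$
Hence $E[g(l');\mathcal C]\le(v_-(x)+\log(1/\tau))\phi+\tau b$.

On $\mathcal C^c\cap\{x'\le2c\}$ we have $x'=x_*$, and we claim that
$$x'\big(v_+(x)-v_+(x')\big)\ge f_*(x'-x).$$
If $x'\le x$, the left side is at least $-x'\log(x/x')\ge x'-x$, and $f_*=1$. If $x<x'\le3x$, it is at least $f_*x'\log(x'/x)\ge f_*(x'-x)$. If $x'>3x$, it is at least $f_*x'\log3\ge f_*(x'-x)$.

On $\mathcal C^c\cap\{x'>2c\}$ we use $g(l')\le x'v_+(x)$. By (9) and (10),
$$E[g(l');\mathcal C^c]\le(x+\phi)v_+(x)-f_*(\phi+b)+C\sigma.$$
Add the two expectations and use $g(l)=xv_+(x)$. ∎

The simplest choice is $f_\pm=\mathbf 1_{[y_0,1]}$ with $0<y_0\le c/2$. Then $f_*=1$ whenever $x\ge y_0$. Lemma 3 with $\tau=1/2$, together with Lemma 2, gives for all $l$
$$b\le-2\mathcal Dg+C\log(1/y_0)\,\omega+2b\,\mathbf 1\{x<y_0\}.\tag{14}$$

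## B The upper bound

For an information structure, $l'$ is the conditional expectation of $lZ$ given its cell. Therefore
$$\phi(l)=E(\lambda-lZ)^+\quad(l\ge\lambda),\qquad \phi(l)=E(lZ-\lambda)^+\quad(l\le\lambda).$$
This function is $1$-Lipschitz. On each side it is convex and nonincreasing in $x$. Its maximum is $\phi_0=\phi(\lambda)=\lambda\psi$, where $\psi=\frac12E|Z-1|$ is the total variation distance between $F^H$ and $F^L$. In particular,
$$x\le\phi_0/2\quad\Longrightarrow\quad b\le x\le\phi.\tag{15}$$

**Proof of Proposition 1.** Use (14) with $y_0=\min\{\phi_0,c\}/2$. By (15), its last term is at most $2\omega$. Sum over time, and apply Lemma 1 and (3). ∎

**Proof of Proposition 2.** If $\phi_0=0$, the belief never moves and we take $g=0$. Otherwise, the function we construct will be a potential (13) multiplied by a number in $[1,2]$.

We first check (5) for every potential. Its derivative is at most $C+\log(1/|l-\lambda|)$ in absolute value on its support, and so has uniformly bounded $L^2$ norm. Thus $(g(l')-g(l))^2\le C|l'-l|$, and (12) gives (5) for $x\le c$. For $x>c$, the left side of (5) equals $\mathcal D(g^2)-2g(l)\mathcal Dg$, and Lemma 2 applies.

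If $\phi_0>h$, then (4) follows from (14) with $y_0=h/2$ and from (15). Assume from now on that $0<\phi_0\le h$, so that $\hat\phi=\phi\,\mathbf 1\{x\le h\}$.

*Step 1: the potential.* For $0\le y\le c$, put
$$\Phi_\pm(y)=\phi(\lambda\pm y)+\frac hn,\qquad \kappa_\pm(y)=-\frac{y\,\dot\Phi_\pm(y)}{\Phi_\pm(y)},\qquad W(y)=\Big(1+\frac12\log\frac{\Phi_+(0)\Phi_-(0)}{\Phi_+(y)\Phi_-(y)}\Big)^{1/2},$$
where dots denote right derivatives. The function $W$ is Lipschitz and nondecreasing, and
$$1\le W\le R:=\sqrt{1+\log(n+1)},\qquad y\dot W(y)=\frac{\kappa_+(y)+\kappa_-(y)}{4W(y)}.$$
Let $J$ be the part of $[\phi_0/2,\,24\phi_0/h]\cup[h,1]$ that lies in $(0,1]$. Then $\int_Jdy/y\le C\log N$. Set $f_\pm=1$ on $J$, and elsewhere set
$$f_\pm(y)=\min\Big\{1,\frac{\kappa_\pm(z)}{4W(z)}\Big\},\qquad z=\frac y{1+h}.$$
Let $g$ be given by (13).

To bound $v_++v_-$ at $x\le h$, use $f_\pm\le1$ on $J$ and on $[x,(1+h)x]$. Elsewhere use $f_+(y)+f_-(y)\le z\dot W(z)$. This gives
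$$v_+(x)+v_-(x)\le R-W(x)+C\log N\qquad(0\le x\le h).\tag{16}$$

*Step 2: a lower bound on $f_*$.* We show that, for $x\le h$,
$$f_*b\ge(1-hR)\,b-W(x)\phi-C\omega-C/n.\tag{17}$$
This is clear if $b\le\phi$ or $f_*=1$. So assume that $b>\phi$ and $0<x<x_*\le2c$. By (15), $x>\phi_0/2$.

Suppose first that $G\ge h/4$. By (9), $xG\le l\,|E[Z-1;\mathcal C]|\le l\psi\le2\phi_0$. Hence $x\le8\phi_0/h$, so $(x,3x)\subset J$ and $f_*=1$.

Suppose next that $G<h/4$. By (9), $P(\text{far})\le(x+\phi)/(10c)\le1/5$, so $p_*>1/2$. Then (11) gives $x_*-x\le4xG<hx$. For every $y\in(x,x_*)$, the point $z=y/(1+h)$ therefore lies in $(x/(1+h),x)$.

Let $\Phi$ and $\kappa$ refer to the side of $l$, and let $\gamma=E[Z;\mathcal C]>0$. The formulas for $\phi$ show that $-\gamma$ is a subgradient of $\Phi$ at $x$. By convexity, $|\dot\Phi(z)|\ge\gamma$ and $\Phi(z)\le\Phi(x)+(x-z)|\dot\Phi(z)|$. Thus
$$\frac1{\kappa(z)}\le\frac{(1+h)\Phi(x)}{x\gamma}+h.$$
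The inequality of arithmetic and geometric means gives $\min\{1,\kappa/(4W)\}\ge1-W/\kappa$. Since $W(z)\le W(x)\le R$, we obtain
$$f_*\,x\gamma\ge(1-hR)\,x\gamma-(1+h)W(x)\,(\phi+h/n).$$
By (9), $l|\gamma-G|=\phi+b$, and so $x\gamma=b+O(\omega)$ by (10). Since $hR\le1$ for large $n$, (17) follows.

*Step 3: conclusion.* We claim that, for all $l$,
$$(1-hR-h)\,b\le R\hat\phi-\mathcal Dg+C(\log N)\,\omega+C/n.$$
For $x\le h$, combine (16), (17) and Lemma 3 with $\tau=h$; the terms $W(x)\phi$ cancel. For $h<x\le c$, use Lemma 3 with $\tau=h$, noting that $f_*=1$ and $v_\pm(x)\le\log(1/h)$. For $x>c$, use Lemma 2.

Finally, divide by $1-hR-h=1-O(1/N)$ and rescale $g$. Since $R/(1-hR-h)=N+O(1)$, this gives (4). ∎

## C The extremal information structure

### C.1 Tail estimates

Let $T(y)$ be the tail (2). Put $m(y)=\int_y^1T(s)\,ds$ and $u(y)=\log_+(y/\delta)$.

**Lemma 4.** *For $0\le y\le s<1$:*

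*(i) $(2u(y)-1)\,m(y)\le yT(y)$.*

*(ii) $e^{-U^2}(1-y)^{U+1}/(U+1)\le m(y)\le(1-y)T(y)/U$.*

*(iii) $s\,m(s)\le3\max\{y,\delta\}\,m(y)$.*

*(iv) $m(0)\le C\delta$, and $yT(y)^2\le Cm(y)$ if $y\le1/2$.*

*Proof.* Part (i) is trivial unless $u(y)>1/2$. In that case, integrate $T(s)\le T(y)(s/y)^{-2u(y)}$ over $s$.

For (ii), integrate $e^{-U^2}(1-s)^U\le T(s)\le T(y)\big((1-s)/(1-y)\big)^U$.

By (i), the derivative $m(s)-sT(s)$ of $s\,m(s)$ is nonpositive for $s\ge3\delta$. Since $m$ is decreasing, (iii) follows.

For (iv), we have $m(0)\le\delta+\delta\int_0^\infty e^{u-u^2}du$. If $y\le1/2$, then $(1-y)^2\le1-3y/2$ and $u(3y/2)^2\le2u(y)^2+1$. Thus $T(y)^2\le e\,T(3y/2)$, while $m(y)\ge\frac y2T(3y/2)$. ∎

Given $Y$ and the state $H$, the ratio $Z$ equals $(1-Y)/(1+Y)$ with probability $(1+Y)/2$, and equals the reciprocal otherwise. For $z>0$, let $\theta_z=|l-z|/(l+z)$, and write $\theta=\theta_\lambda$. Substitution gives
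$$\Pi(z):=E(lZ-z)^+-(l-z)^+=\frac{l+z}2\,m(\theta_z),\tag{18}$$
$$\phi=\frac{l+\lambda}2\,m(\theta),\qquad \phi+xG=l\,\big(m(\theta)+\theta T(\theta)\big).\tag{19}$$

### C.2 Proof of Proposition 3

Take $n$ so large that $\delta<c/2$, and define
$$g(l)=\frac12\int_\delta^{3c}\min\{x,y\}\frac{dy}y,\qquad \Psi(l)=\int_\delta^{3c}(x-y)^+\frac{dy}y=x\log(3c/\delta)-2g(l).$$
Then $0\le g\le1$, and $g$ satisfies the hypotheses of Lemma 2 uniformly in $n$.

*Step 1: the case $x>c$.* Here $\theta\ge1/C$. By (8), (9) and (19), $l\theta T(\theta)\le C\sqrt l\,\sigma$. Lemma 4(ii) then gives
$$U\phi\le\frac{l+\lambda}2(1-\theta)T(\theta)=\min\{l,\lambda\}\,T(\theta)\le C\sigma.$$
Together with Lemma 2, this proves (6).

*Step 2: the case $x\le c$.* By (9), $\mathcal D\Psi=2\phi\log(3c/\delta)-2\mathcal Dg$. Since $\log(3c/\delta)=U+O(1)$, it suffices to prove that $\mathcal D\Psi\le2b+C\omega$.

Write $\mathcal D\Psi=\int_\delta^{3c}\pi(y)\,dy/y$, where $\pi(y)=E(x'-y)^+-(x-y)^+$. For $y\le x$,
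$$\pi(y)=2\phi+E(y-x')^+\le2\phi+yG+p_*(y-x_*)^+.$$
For $y>x$,
$$\pi(y)\le p_*(x_*-y)^++E[(x'-y)^+;\mathcal C]+E[x';\text{far}].$$
Put $\bar x=\max\{x,\delta\}$. We integrate these terms in turn.

*The main terms.* The terms $2\phi+yG$ contribute at most $2\phi\log_+(x/\delta)+b$. We have $\log_+(x/\delta)\le u(\theta)+C$. By Lemma 4(i), (19) and (10),
$$2u(\theta)\phi\le\frac{l+\lambda}{2l}(\phi+b)\le b+C\omega.$$
So the main terms contribute at most $2b+C\omega$.

*The crossing term.* Let $z$ be at distance $y$ from $\lambda$, on the side opposite to $l$. Then $\theta_z\ge\max\{\theta,y/C\}$. Jensen's inequality, (18) and Lemma 4(iii) give
$$E[(x'-y)^+;\mathcal C]\le\Pi(z)\le C\bar x\phi/y.$$
The integral over $y>\bar x$ against $dy/y$ is at most $C\phi$.

*The far term.* Let $z$ be at distance $5c$ from $\lambda$, on the side of $l$. Then $\theta_z\ge2c/(l+\lambda)\ge\theta$. On the far event, $x'\le2(x'-5c)$. The same three facts give
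$$\beta\le E[x';\text{far}]\le2\Pi(z)\le C\bar x\phi.\tag{20}$$
This contributes at most $C\bar x\log(3c/\bar x)\,\phi\le C\phi$.

*The stay terms.* Together they contribute at most $p_*(x_*-x)^2/\bar x$. Indeed, the integrand is nonzero only for $y\ge\delta$ between $x$ and $x_*$, and there $|y-x_*|/y\le|x-x_*|/\bar x$.

We have $G\le(1+EY)/2\le1/2+C\delta$. By (20) and Lemma 4(iv), $P(\text{far})\le C\delta$. Hence $p_*\ge1/4$ for large $n$. Also $\theta\le1/2$. Now (11), (19), (20) and Lemma 4(iv) yield
$$p_*(x_*-x)^2\le C\big(m(\theta)+\theta T(\theta)\big)^2\le C(\delta+\theta)\,m(\theta)\le C\bar x\phi.$$
The stay terms thus contribute at most $C\phi$. This completes the proof of (6).

*Step 3: learning by date $n$.* If $1/U\le l\le U$, then $1-\theta\ge1/(CU)$. By (19) and Lemma 4(ii), for large $n$,
$$\phi\ge\frac{\lambda\,e^{-U^2}}{2(U+1)(CU)^{U+1}}\ge\frac Un.$$
The last inequality holds because $\log n-U^2=4N\log N-4\log^2N$, whereas $(U+1)\log(CU)=N\log N+O(N)$.

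Let $S$ be the first date at which $l_k\notin[1/U,U]$. By (3), $(U/n)E^HS\le1$, so $P^H(S>n)\le1/U$. The maximal inequality for nonnegative supermartingales gives $P^H(\sup_kl_k>U)\le1/U$. Since $\min\{l_k,\lambda\}$ is a supermartingale,
$$E^H\min\{l_n,\lambda\}\le E^H\min\{l_{n\wedge S},\lambda\}\le(1+2\lambda)/U.\qquad∎$$

## D Tails and uniform learning

**Proof of Theorem 2.** Put $\mu=\min\{1,1/\lambda\}$ and $\Lambda_k=\lambda^{-1}\sum_{i<k}\hat\phi_i$. Take $g$ from Proposition 2. The sum of $-\mathcal Dg$ over $k<n$ equals $g(l_0)-g(l_n)$ plus a mean-zero martingale. By (3), (5) and (7), this martingale has variance at most $CN$. Lemma 1 and (4) therefore give, uniformly in $F$,
$$A_n(\eta)/N\le\Lambda_n+\xi_n,\qquad \xi_n\ge0,\qquad E^H\xi_n\le CN^{-1/2}.\tag{21}$$

Let $Q_k=\min\{l_k/\lambda,1\}$. The conditional expectation of $Q_{k+1}$ is $Q_k-\phi_k/\lambda\le Q_ke^{-\hat\phi_k/\lambda}$. Thus $e^{\Lambda_k}Q_k$ is a nonnegative supermartingale started at $\mu$.

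Suppose that $\Lambda_n>t\ge0$, and take the first $k$ with $\Lambda_{k+1}>t$. Then $\hat\phi_k>0$, so $Q_k\ge1-h/\lambda$ and $\Lambda_k\ge t-h/\lambda$. By the maximal inequality,
$$P^H(\Lambda_n>t)\le(1+Ch)\,\mu e^{-t}.\tag{22}$$
The upper bound in the theorem follows from (21) and (22).

Now take $F=F_n$. Theorem 1 gives $E^HA_n(\eta)/N\to\mu$, while (3) gives $E^H\Lambda_n\le\mu$. Together with (21), these imply that $E^H\Lambda_n\to\mu$ and $E^H|A_n(\eta)/N-\Lambda_n|\to0$. The nonnegative difference between the two sides of (22) thus has an integral over $t>0$ that tends to zero. Since tails are monotone, $P^H(\Lambda_n>t)\to\mu e^{-t}$ for every $t>0$. The same then holds for $A_n(\eta)/N$. ∎

**Lemma 5.** *Let $0<\eta<\lambda_1$. Then*
$$E^H\sum_{k\ge0}\frac{\Delta_k\mathbf 1\{l_k>\eta\}}{(\log(k+2))^p}\le C$$
*holds with $p=1/2$ for every information structure, and with $p=1$ for every signal process.*

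*Proof.* Let $n_i=\lceil\exp(2^{i/p})\rceil$, and consider the block of dates $B_i=[n_{i-1},n_i)$ for large $i$. If $p=1/2$, use (4) with $n=n_i$. If $p=1$, use (14) with $y_0=1/n_i$; its last term is at most $2/n_i$. In both cases, summing and applying Lemma 1 gives
$$\sum_{k\in B_i}E^H[\Delta_k;\ l_k>\eta]\le C+C\,2^i\sum_{k\in B_i}E^H\omega_k.$$
On $B_i$ the denominator is at least $2^{i-1}$. Divide, sum over $i$, and use (3). The finitely many initial dates contribute a constant, since $\Delta_k\le1$. ∎

**Proof of Theorem 3 and Theorem 4(a).** Let $\eta=\min\{\epsilon^2,\lambda_1\}/2$. By the maximal inequality, the probability that $l_k$ falls to $\eta$ or below and later reaches $\epsilon$ is at most $\eta/\epsilon\le\epsilon/2$. By Lemma 5 and Markov's inequality, there is a $K_0$ such that the series in that lemma exceeds $K_0$ with probability at most $\epsilon/2$. Outside these two events, for every $n$, either $l_k<\epsilon$ for all $k\ge n$, or
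$$\sum_{k<n}\frac{\Delta_k}{(\log(k+2))^p}\le K_0.$$
With $p=1/2$, this gives the dichotomy in Theorem 3. With $p=1$, it gives Theorem 4(a): choose $K$ with $\sum_{k<K}\alpha_k/\log(k+2)>K_0$.

For the last assertion of Theorem 3, fix any $K>0$, and choose $t>0$ with $\min\{1,1/\lambda_1\}e^{-t}>\epsilon$. There are arbitrarily large $n$ with $Ks_n+1<t\sqrt{\log n}$. By Theorem 2, for large such $n$, the event $A_n(\epsilon)>Ks_n+1$ has probability greater than $\epsilon$ under $F_n$. On that event, let $i$ be the last date before $n$ with $l_i>\epsilon$. Then $\sum_{k<i}\Delta_k>Ks_n\ge Ks_i$, so both alternatives fail at date $i$. ∎

**Proof of Theorem 4(b).** Fix a threshold $\lambda$.

*Realizing a martingale.* Consider any positive martingale on a binary tree, started at $1$, in which the two successors of each node lie on different sides of $\lambda$. It is the public likelihood ratio of a signal process. To see this, let each signal be the next branch. Under $H$, use the transition probabilities of the martingale. Under $L$, multiply them by $l'/l$. By induction, each individual infers the earlier branches from the actions, her posterior ratio is $l'$, and her action reveals her own branch.

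At any node we can make $\Delta\ge\alpha_0$ by choosing one successor close to $0$ and the other very large, in particular at least $4\lambda$. Call this a *wide split*.

*An auxiliary martingale.* By Cauchy condensation, $\sum_{i\ge1}2^i\alpha_{2^i}/i<\infty$. Let $i_0$ be large, and put $k_0=2^{i_0}$ and $\delta_i=4\lambda\alpha_{2^i}$. Define a real martingale $(X_k)_{k\ge k_0}$ with $X_{k_0}=0$, counting $0$ as negative. For $2^i\le k<2^{i+1}$ and $|X_k|=x$:

- with probability $\delta_i/(x+2\delta_i)$, the sign changes and $|X_{k+1}|=\delta_i$;
- otherwise the sign is kept and $|X_{k+1}|=x+\delta_i$.

We bound the expected number of sign changes in the $i$-th block, which has length $B=2^i$. For this purpose, continue its rule for $2B$ steps. Given any past, the probability of no change in the next $j$ steps is
$$\frac{x+\delta_i}{x+(j+1)\delta_i}\ge\frac1{j+1}.$$
Let $u_t$ be the probability of a change at step $t$. Decomposing according to the last change up to step $s$ gives $\sum_{t\le s}u_t/(s-t+1)\le1$. Summing over $s\le2B$ yields $\sum_{t\le B}u_t\le2B/\log B$.

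At each step, $E|X_k|$ grows by $2\delta_i$ times the probability of a sign change. Hence, for large $i_0$,
$$\sup_kE|X_k|\le\frac{16\lambda}{\log2}\sum_{i\ge i_0}\frac{2^i\alpha_{2^i}}i\le\frac\lambda8.$$
By Doob's inequality, $|X_k|<\lambda/4$ for all $k$ with probability at least $1/2$. Enlarge $i_0$ so that also $\delta_{i_0}\le\lambda/4$ and $\alpha_{k_0-1}\le3/8$.

*The process.* Use wide splits before date $k_0-1$. At that date, after the history of upward moves only, we have $l\ge4\lambda$. Split it into $\lambda$ and $2l$. The lower branch has probability at least $1/2$, so $\Delta\ge3/8\ge\alpha_{k_0-1}$.

From this lower branch, follow $l_k=\lambda+X_k$ for as long as $|X_k|<\lambda/4$. These successors are positive and lie on different sides of $\lambda$. Moreover,
$$\Delta_k=\frac{\delta_i(x+\delta_i)}{l_k(x+2\delta_i)}\ge\frac{\delta_i}{4\lambda}\ge\alpha_k.$$
At all other nodes use wide splits. Then $\Delta_k\ge\alpha_k$ after every history, and with positive probability $l_k>3\lambda/4$ for all $k\ge k_0$. ∎
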